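# Critical Condition Numbers for Distributed Continual Learning with CoCoA under Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner facing a stream of tasks cannot expect its feature distribution to stay fixed. Hellkvist, Özçelikkale and Ahlén gave conditions under which the feature-distributed algorithm CoCoA drives the generalization error to zero, when all tasks share one parameter vector and have isotropic Gaussian features. We determine how far this guarantee extends when the covariance changes between tasks and has condition number at most $\kappa$. It extends up to a small constant, beyond which the error can grow exponentially.

With $K$ strongly overparameterized nodes, the error vanishes for every covariance sequence if $\kappa<2+\sqrt3$. For sequences that may react to the learner, this constant is sharp up to $O(K^{-2})$. For even $K$, two fixed diagonal covariances cause divergence at $\kappa=3+2\sqrt2$. With underparameterized nodes and one iteration per task, we find the exact worst-case rate in high dimensions. The critical value for large samples is $(\sqrt K+\sqrt{2K-1})^2/(K-1)<10$, and $T_c\gg K$ iterations raise it to about $2\mathrm eT_c/(K-1)$. Finally, we show that a linear, rotation-equivariant local solver can tolerate large $\kappa$ only by giving up almost all preconditioning.

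## I. Introduction

In continual learning, a model is trained on tasks one at a time and should remain accurate on all of them. Linear regression is a standard setting for its theory [5]–[7]. A centralized learner that fits each task by the smallest change of parameters performs orthogonal projections. If the tasks have a common solution, its distance to that solution therefore never increases, whatever the features are [5].

In distributed learning with CoCoA [4], each node holds some of the features and updates the corresponding parameters. Hellkvist, Özçelikkale and Ahlén analyzed its generalization error for one task in [3], studied continual learning largely numerically in [2], and derived the exact error for a sequence of tasks in [1]. Theorem 2 and Corollary 2 of [1] give conditions on the dimensions under which the error tends to zero for noiseless tasks with a common parameter vector.

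The motivation in [1] is domain-incremental learning, where the input distribution changes. Its analysis, however, gives every task the identity covariance, and correlated regressors are left for future work. We ask how much covariate shift the guarantee can withstand.

**Our contributions are the following:**

- For strongly overparameterized nodes, we prove convergence under arbitrary shifts with $\kappa<2+\sqrt3$, and construct divergent sequences that match this constant as $K$ grows (Theorem 1).
- When only the feature scale at each node changes, we give the exact worst-case rate in finite dimensions (Theorem 2).
- For underparameterized nodes, we give the worst-case rate, the critical condition number, and its growth with the number of iterations (Theorems 3 and 4).
- We prove a limit on preconditioning for all linear, rotation-equivariant local solvers (Theorem 5).

Several ingredients are classical. Strang [8] showed that a product of two positive definite matrices has a positive definite symmetric part if their condition numbers satisfy $(\sqrt{\kappa_1}-1)(\sqrt{\kappa_2}-1)<2$; see also Gustafson [9]. For $\kappa_1=\kappa_2$ this gives the number $3+2\sqrt2$, and we use the corresponding planar geometry in Theorems 3 and 5. Alternating a matrix with its transpose is a standard device for switched systems [10]. Rupp [11] showed that several adaptive filters can diverge when the regressors themselves are chosen adversarially.

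Here only the covariance is chosen. The samples are random, and the preconditioner is determined by the covariance and the network. These features produce the constant $2+\sqrt3$, the dependence on $K$ and $T_c$, and divergence even for commuting covariances. To our knowledge, neither the guarantees nor the matching examples were previously known.

Section II states the problem and Section III the results. Section IV evaluates them, and Sections V and VI discuss them and conclude. Proofs are in the Appendix.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $A^+$ is the pseudoinverse. The block of a vector $x$ at node $k$ is $x_{[k]}$, and $\Sigma_{kk}$ is the corresponding diagonal block of $\Sigma$.

## II. Problem Statement

### A. Definition of a Task

Task $t$ consists of $A_t\in\mathbb R^{n\times p}$ and $y_t=A_tw^*$. The tasks are thus noiseless and have a common solution, as in [1, Cor. 2]. For $\kappa\ge1$, define

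$$
c=\frac{\kappa+1}{2\sqrt\kappa},\qquad s=\frac{\kappa-1}{2\sqrt\kappa},\qquad c^2-s^2=1 .
$$

Let $\mathcal S_\kappa$ denote the symmetric matrices with spectrum in $[c-s,c+s]=[\kappa^{-1/2},\kappa^{1/2}]$.

**Assumption 1.** *Given the earlier tasks, the rows of $A_t$ are i.i.d. $\mathcal N(0,\Sigma_t)$, with $\Sigma_t\in\mathcal S_\kappa$.*

The sequence $(\Sigma_t)$ is *fixed* if it is deterministic. It is *adaptive* if $\Sigma_t$ may depend on $w^*$ and the earlier tasks, as when a deployed model influences its future inputs. Fixed sequences are a special case of adaptive ones.

### B. Distributed Continual Learning with CoCoA

Each of $K\ge2$ nodes holds $m=p/K$ columns $A_{t,[k]}$. Starting from $\hat w=0$, the network performs $T_c$ iterations of

$$
\hat w_{[k]}\leftarrow \hat w_{[k]}+\frac{\alpha}{K}A_{t,[k]}^+(y_t-A_t\hat w),\qquad k=1,\dots,K, \tag{1}
$$

for each task. With $\alpha=1$ this is [1, Alg. 1]. Unless stated otherwise, $\alpha=1$ and $T_c=1$. If $\alpha=1$ and $m>n$, further iterations change nothing [1, Lemma 2].

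The error $e_t=\hat w_t-w^*$ satisfies $e_t=P_t^{T_c}e_{t-1}$, where

$$
(P_te)_{[k]}=e_{[k]}-\frac\alpha K A_{t,[k]}^+A_te .
$$

Rescaling $A_t$ does not change $P_t$. For (1), the normalization of $\mathcal S_\kappa$ is therefore only a convenience.

### C. Performance Metrics

The expected generalization error is

$$
G_T=\frac1T\sum_{t=1}^T\mathbb E\,[e_T^\top\Sigma_te_T].
$$

It is within a factor $\sqrt\kappa$ of $\mathbb E\|e_T\|^2$. The *rate* of a sequence is $\limsup_T G_T^{1/T}$. The *worst-case rate* $\Lambda$ is its supremum over $w^*$ and all adaptive sequences.

A *divergent pair* consists of two fixed matrices in $\mathcal S_\kappa$ whose alternation has rate above one for all $w^*$ outside a proper subspace.

## III. Generalization Error

### A. Preliminaries

For $|n-m|\ge2$, we use the quantities of [1]:

$$
r=\frac{\min(n,m)}m,\qquad \gamma=\frac{\min(n,m)}{|n-m|-1},\qquad h=1-\frac{(2K-1)r-(K-1)\gamma}{K^2}.
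$$

For $\kappa=1$, [1, Cor. 1] gives $G_T=h^T\|w^*\|^2$. We have $h<1$ when $n\ll m$ and when $n\gg m$.

### B. Overparameterized Nodes

Define

$$
s_K=\max_{0\le j\le K}\frac{(\kappa-1)\sqrt{j(K-j)}}{K+j(\kappa-1)},
$$

where $j$ ranges over integers.

**Theorem 1.** *Fix $K$, $\kappa$ and $\alpha\in(0,1]$. There are constants $r_0,C_1,C_2>0$, depending only on these, such that the following holds whenever $n/m\le r_0$.*

*(a) If $s^2<1-\alpha/2$, every adaptive sequence satisfies*

$$
G_T\le C_1(1-C_2\,n/p)^T\|w^*\|^2 .
$$

*(b) If $s\,s_K>1-\alpha/2$, then for every $w^*\ne0$ some adaptive sequence has rate above one.*

*Moreover,*

$$
s^2\Big(1-\frac{(\kappa+1)^2}{4K^2}\Big)\le s_K^2\le s^2 . \tag{2}
$$

Proof: See Appendix B.

For $\alpha=1$, condition (a) reads $\kappa<2+\sqrt3$. By (2), divergence sets in by $\kappa=2+\sqrt3+O(K^{-2})$. Below the threshold, the decay exponent has the order $n/p$ of the centralized isotropic case. Part (b) holds however large the model is made.

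**Remark 1.** Damping moves the threshold only by a bounded amount. As $\alpha\to0$, condition (a) tends to $s<1$, that is, $\kappa<3+2\sqrt2$.

**Remark 2.** The proof of (a) measures the error by a regularized version of $\mathrm{AM}/\mathrm{GM}^{\alpha/4}$. Here AM and GM are the arithmetic and geometric means of the nodes' squared errors. This accounts for the ability of a concentrated error to grow temporarily by spreading to other nodes.

### C. Special Case of Gain Shifts

A *gain shift* is a covariance $\operatorname{diag}(\lambda_1I_m,\dots,\lambda_KI_m)\in\mathcal S_\kappa$. The features remain independent, and only their scale at each node changes.

**Theorem 2.** *Let $|n-m|\ge2$ and $\ell=\gamma K^{-2}\sqrt{\lfloor K^2/4\rfloor}\,(\kappa-\kappa^{-1})$. For every $w^*\ne0$, each constant sequence of gain shifts has rate $h$. The largest rate of a fixed sequence of gain shifts is*

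$$
\Lambda_{\rm gain}=\tfrac12\sqrt{(2h-\gamma/K)^2+\ell^2}+\tfrac12\sqrt{(\gamma/K)^2+\ell^2}, \tag{3}
$$

*and it is attained by alternating two covariances.*

Proof: See Appendix C.

**Corollary 1.** *Let $K$ be even and $m\ge n+2$. If $\kappa\ge3+2\sqrt2$, then $\Lambda_{\rm gain}>1$. If $\kappa<3+2\sqrt2$, then $\Lambda_{\rm gain}<1$ for all sufficiently small $n/m$.*

Proof: Here $\ell=2cs\gamma/K$, so the second root in (3) equals $(1+2s^2)\gamma/K$. Hence $\Lambda_{\rm gain}\ge h+s^2\gamma/K$. For $s\ge1$ this is at least $1+(2K-1)(\gamma-r)/K^2>1$. As $r\to0$, we have $\gamma=r+O(r^2)$, and (3) equals $1-(1-s^2)r/K+O(r^2)$. ∎

Thus two environments, each learned at the isotropic rate on its own, can cause divergence when they alternate.

### D. Underparameterized Nodes

Let $\mathbb D=\{x\in\mathbb C:|x-c|\le s\}$, and define

$$
h_\kappa(\gamma)=\max_{x,y\in\mathbb D}\frac{|x|^2+\frac{\gamma\sqrt\kappa}{K}\operatorname{Re}z}{|z|^2},\qquad z=x+\frac y{K-1}. \tag{4}
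$$

For $\kappa=1$ and $n\ge m+2$, this is the rate $h$ of [1].

**Theorem 3.** *Let $m\ge2$ and $n\ge m+2$.*

*(a) Every adaptive sequence satisfies $G_T\le\sqrt\kappa\,h_\kappa(\gamma)^T\|w^*\|^2$.*

*(b) If $m\to\infty$ and $\gamma\to\gamma_\infty<\infty$, with $K$ and $\kappa$ fixed, then $\Lambda\to h_\kappa(\gamma_\infty)$.*

*(c) Let*

$$
\kappa_K=\frac{(\sqrt K+\sqrt{2K-1})^2}{K-1}.
$$

*If $\kappa<\kappa_K$, then $\Lambda<1$ for all sufficiently small $\gamma$. If $\kappa>\kappa_K$, there is a divergent pair for every $n\ge m+2$, with rate at least $h_\kappa(0)>1$.*

Proof: See Appendix D.

The threshold $\kappa_K$ decreases from $5+2\sqrt6$ at $K=2$ towards $3+2\sqrt2$. In (c), even the mean of the estimate diverges, at a rate that does not depend on the sample size.

### E. Effect of the Number of Iterations

**Theorem 4.** *Fix $m\ge2$, $K$ and $T_c$, and let*

$$
\mu=\frac{K-1}{2T_c-1},\qquad \kappa_0=\frac1\mu\Big(1-\frac1{2T_c}\Big)^{-2T_c}.
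$$

*(a) If $\kappa<\kappa_0$, then $\Lambda<1$ for all large $n$.*

*(b) If $\mu\le1/4$ and $\kappa>\kappa_0\big(\frac{1+\mu}{1-\mu}\big)^2$, there is a divergent pair for all large $n$.*

Proof: See Appendix E.

As $T_c/K\to\infty$, both bounds are $(2\mathrm e+o(1))\,T_c/(K-1)$. For large $\kappa$ and abundant data, about $(K-1)\kappa/(2\mathrm e)$ iterations per task are therefore necessary and sufficient to prevent divergence.

### F. Other Local Solvers

Now let every node use the update

$$
\hat w_{[k]}\leftarrow\hat w_{[k]}+L(A_{t,[k]})(y_t-A_t\hat w).
$$

We assume that $L(AO)=O^\top L(A)$ for orthogonal $O$, and that $\|L(A)\|(1+\|A\|)$ is integrable. This includes (1) for $|n-m|\geq 2$, ridge solvers, and any fixed number of local gradient steps.

Suppose that $A$ has i.i.d. $\mathcal N(0,C)$ rows, with $C$ diagonal. Invariance under sign changes shows that

$$
\mathbb E[L(A)A]=\operatorname{diag}(\eta_1,\dots,\eta_m)\,C .
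$$

We call the $\eta_i$ the *effective step sizes* at $C$. They are all equal for one gradient step. For (1) with $n\ge m+2$, they are proportional to $1/C_{ii}$.

**Theorem 5.** *Let $K\ge3$, $m\ge2$ and $\kappa>1$, with $n$ arbitrary. Put*

$$
\chi=\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^2 .
$$

*Suppose that $\eta_i>\max(0,\chi\eta_j)$ for some $i,j$, at some diagonal $C$ with $\|C-cI\|\le(1-2/K)s$. Then the solver has a divergent pair.*

Proof: See Appendix F.

Multiplying $L$ by a small positive constant does not affect the hypothesis. At $\kappa=100$ we have $\chi<1.5$, so the positive step sizes of a robust solver at each such $C$ differ by less than a factor of $1.5$.

## IV. Numerical Results

The following values are evaluations of the formulas above with $\alpha=1$; no simulation is involved.

| Regime | $K=2$ | $3$ | $4$ | $5$ | $K\to\infty$ |
|---|---|---|---|---|---|
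| $n\ll m$, all sequences: converges below | 3.732 | 3.732 | 3.732 | 3.732 | $2+\sqrt3$ |
| $n\ll m$, adaptive: can diverge above | 4.331 | 3.849 | 3.746 | 3.734 | $2+\sqrt3$ |
| $n\ll m$, fixed gain shifts: critical value | 5.828 | 6.162 | 5.828 | 5.942 | $3+2\sqrt2$ |
| $n\gg m$, fixed or adaptive: critical value | 9.899 | 7.873 | 7.194 | 6.854 | $3+2\sqrt2$ |

The experiments of [1] include $p=1024$, $n=32$ and $K=2$, for which $h\approx0.970$. By (3), gain shifts cause divergence beyond $\kappa\approx5.31$. If the two nodes take turns having features of three times the other's amplitude, the rate is about $1.032$.

They also include $K=32$ and $T_c=100$. For large $n$, Theorem 4 places the critical condition number between $17.4$ and $32.8$.

## V. Discussions

For dissimilar isotropic tasks, [1] found that adding nodes or stopping early can reduce the error. Under covariate shift, both choices lower the thresholds of Theorems 3 and 4.

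The guarantees are robust to label noise of bounded variance and to task parameters varying in a bounded set. These add to $P_te_{t-1}$ a term with bounded second moment. The square roots of our Lyapunov functions are Lipschitz in $e$. Minkowski's inequality therefore gives a bounded error under Theorem 1(a), and under Theorem 3(a) when $h_\kappa(\gamma)<1$.

Some questions remain open. Theorem 1 leaves a gap at finite $K$ and does not give an explicit $r_0$. Its matching example is adaptive. For fixed sequences with arbitrary correlations, $n\ll m$ and even $K$, we only locate the threshold in $[2+\sqrt3,\,3+2\sqrt2]$. All our statements concern the expected error and equal partitions.

## VI. Conclusions

The zero-error guarantee of [1] survives changing covariances, but with one iteration per task it does so only for condition numbers below an explicit constant less than ten. More samples, larger models and more nodes do not remove this limit. Additional iterations help only at underparameterized nodes, where their number must grow linearly in both $\kappa$ and $K$.

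## Appendix

### A. Preliminaries

We omit the task index and write $g=\Sigma e$. The class $\mathcal S_\kappa$ is closed under inversion, and its members satisfy $\Sigma^2+I\preceq2c\Sigma$. For $\|e\|=1$ and $q=\langle e,g\rangle$, this gives $\|g\|^2\le2cq-1\le c^2q^2$. We obtain Kantorovich's inequality in the form

$$
\|g-qe\|\le sq . \tag{5}
$$

Gaussian conditioning gives

$$
Ae=A_{[k]}\Sigma_{kk}^{-1}g_{[k]}+\varepsilon_k,\qquad \sigma_k^2=\langle e,g\rangle-g_{[k]}^\top\Sigma_{kk}^{-1}g_{[k]}, \tag{6}
$$

where $\varepsilon_k\sim\mathcal N(0,\sigma_k^2I_n)$ is independent of $A_{[k]}$.

For a standard Gaussian $d\times d'$ matrix $Z$ with $d'\ge d\ge2$, [12, Prop. A.3] gives

$$
\Pr\Big(\|Z^+\|\ge\frac{\mathrm e\sqrt{d'}}{d'-d+1}\,x\Big)\le x^{-(d'-d+1)}. \tag{7}
$$

Thus $\|Z^+\|=O(d'^{-1/2})$ in any fixed moment norm once $d/d'$ is small enough. This conclusion also holds for $d=1$, since adding a row cannot decrease $\|Z^+\|$.

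Let $\mathcal U$ be the group of orthogonal maps that permute the nodes and act orthogonally within each node. For $U\in\mathcal U$, replacing $\Sigma$ by $U\Sigma U^\top$ replaces $P$, in distribution, by $UPU^\top$.

**Lemma 1.** *Let $\Sigma\in\mathcal S_\kappa$, let every block of $e^0$ have norm one, and put $\rho=\frac1K\sum_k\mathbb E\|(Pe^0)_{[k]}\|$. For every $w^*$, some adaptive sequence has $\mathbb E\|e_T\|^2\ge\rho^{2T}\|w^*\|^2/K$.*

Proof: The norm $N(e)=\sum_k\|e_{[k]}\|$ is invariant under $\mathcal U$. Given $e$, choose $U_1,\dots,U_K\in\mathcal U$ such that block $k$ of $U_i^\top e$ is $\|e_{[k+i]}\|e^0_{[k]}$, with indices modulo $K$. These $K$ vectors have average $N(e)e^0/K$. By convexity,

$$
\frac1K\sum_i\mathbb E\,N(U_iPU_i^\top e)\ge\frac{N(e)}K\,\mathbb E\,N(Pe^0)=\rho N(e).
$$

At each task, use $U_i\Sigma U_i^\top$ for a maximizing $i$. Then $\mathbb E N(e_T)\ge\rho^T\|w^*\|$. The claim follows from $N(e)^2\le K\|e\|^2$. ∎

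For $2\times2$ matrices $S,S'\in\mathcal S_\kappa$, define a covariance $\Sigma[S,S']\in\mathcal S_\kappa$ as follows. The first two features of all nodes have joint covariance

$$
\Pi\otimes S+(I-\Pi)\otimes S',\qquad \Pi=\mathbf 1\mathbf 1^\top/K .
$$

All other features are independent, with variance $\kappa^{-1/2}$ unless specified. Each node's first two features have covariance $(S+(K-1)S')/K$.

For $z\in\mathbb R^2$, let $\mathbf 1\otimes z$ be the vector whose blocks all equal $z$, padded with zeros. Then $\Sigma[S,S']$ maps $\mathbf 1\otimes z$ to $\mathbf 1\otimes Sz$.

**Lemma 2.** *Suppose that a matrix $R$ maps $\mathbf 1\otimes z$ to $\mathbf 1\otimes Qz$ for all $z\in\mathbb R^2$. There is $U\in\mathcal U$ such that $URU^\top R$ has the eigenvalue $\|Q\|^2$. If $R$ is the expected error map of a task with covariance $\Sigma$, then alternating $\Sigma$ and $U\Sigma U^\top$ has rate at least $\|Q\|^2$ for all $w^*$ outside a proper subspace.*

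Proof: Let $O$ be the reflection in an eigenvector of $Q+Q^\top$. Conjugation by $O$ preserves the symmetric part of $Q$ and negates its skew part, so $OQO^\top=Q^\top$. Let $U$ apply $O$ at every node. Then $URU^\top R$ acts as $Q^\top Q$ on the vectors $\mathbf 1\otimes z$.

Independence of the tasks gives $\mathbb Ee_{2T}=(URU^\top R)^Te_0$. Pair this with a left eigenvector and use $\mathbb E\|e_{2T}\|^2\ge\|\mathbb Ee_{2T}\|^2$. ∎

### B. Proof of Theorem 1

Constants may depend on $K,\kappa,\alpha$, but not on $n,m,\Sigma,e$. Put $\nu=\alpha/4$ and take $\|e\|=1$. Define

$$
u_k=\|e_{[k]}\|^2,\qquad \Delta_k=\|(Pe)_{[k]}\|^2-u_k,\qquad b_k=\frac m{\operatorname{tr}\Sigma_{kk}}\in[c-s,c+s],
$$

$$
F_k=b_k\Big(\frac{2\nu}K\langle e,g\rangle-\langle e_{[k]},g_{[k]}\rangle\Big).
$$

*1) One task.* We first show that, for small $r=n/m$,

$$
\mathbb E\Delta_k=\frac{2\alpha r}KF_k+O(r^{3/2}),\qquad \mathbb E\Delta_k^2=O(r^2). \tag{8}
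$$

With $W=A_{[k]}A_{[k]}^\top$,

$$
\Delta_k=-\frac{2\alpha}K(A_{[k]}e_{[k]})^\top W^{-1}Ae+\frac{\alpha^2}{K^2}(Ae)^\top W^{-1}Ae .
$$

The vectors $Ae$ and $A_{[k]}e_{[k]}$ have norm $O(\sqrt n)$ in $L^8$. By (7), $\|W^{-1}\|=O(1/m)$ in $L^4$. Hölder's inequality gives the second estimate in (8).

For a unit vector $x$, the variable $x^\top Wx$ is a sum of $m$ independent $\chi_1^2$ variables with bounded weights, and has mean $m/b_k$. Bernstein's inequality and a $1/4$-net of size at most $9^n$ give $\|W-(m/b_k)I\|=O(\sqrt{nm})$ in $L^4$. Hence

$$
\|W^{-1}-(b_k/m)I\|=O(\sqrt r/m)\quad\text{in }L^2 .
$$

Replacing $W^{-1}$ by $(b_k/m)I$ therefore changes $\mathbb E\Delta_k$ by $O(r^{3/2})$. The remaining inner products have means $n\langle e_{[k]},g_{[k]}\rangle$ and $n\langle e,g\rangle$. This proves (8).

*2) The drift inequality.* Assume $s^2<1-2\nu$, or equivalently $c^2<2(1-\nu)$. For now, suppose all $u_k>0$, and put $\theta_k=1-\nu/(Ku_k)$. We claim that

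$$
\sum_k\theta_kF_k\le-\delta,\qquad \delta=\frac{(1-\nu)^2-c^4/4}{c\sqrt\kappa}>0. \tag{9}
$$

Set

$$
\beta_k=b_k\theta_k,\quad \bar\beta=\frac1K\sum_k\beta_k,\quad \beta_u=\sum_ku_k\beta_k,\quad v^2=\sum_ku_k\beta_k^2-\beta_u^2,\quad d=\beta_u-2\nu\bar\beta .
$$

Let $\zeta$ have blocks $(\beta_k-2\nu\bar\beta)e_{[k]}$. Then $\langle\zeta,e\rangle=d$ and $\|\zeta-de\|=v$. By (5),

$$
-\sum_k\theta_kF_k=\langle\zeta,g\rangle\ge q(d-sv). \tag{10}
$$

Multiply $b_k^2\le2cb_k-1$ by $u_k\theta_k^2$ and sum over $k$. We have

$$
2\sum_ku_k\beta_k\theta_k=\beta_u+d,\qquad \sum_ku_k\theta_k^2\ge\Big(\sum_ku_k\theta_k\Big)^2=(1-\nu)^2 .
$$

It follows that

$$
v^2\le cd+c\beta_u-\beta_u^2-(1-\nu)^2\le cd+\frac{c^2}4-(1-\nu)^2 .
$$

Using $v^2-csv\ge-c^2s^2/4$, we get

$$
c(d-sv)\ge v^2-csv+(1-\nu)^2-\frac{c^2}4\ge(1-\nu)^2-\frac{c^4}4 .
$$

Together with (10) and $q\ge\kappa^{-1/2}$, this proves (9).

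*3) Regularization.* For $\epsilon>0$, define on the nonnegative orthant

$$
V(u)=\left[\frac{\sum_ju_j}{\prod_k\big(u_k+\epsilon\sum_ju_j\big)^{\nu/K}}\right]^{1/(1-\nu)},\qquad V(0)=0 .
$$

This function is homogeneous of degree one, smooth away from zero, and bounded above and below by positive multiples of $\sum_ju_j$. On the simplex, $\partial_kV=V\theta_k^\epsilon/(1-\nu)$, where

$$
\theta_k^\epsilon=\Big(1-\frac\nu K\sum_j\frac\epsilon{u_j+\epsilon}\Big)-\frac\nu{K(u_k+\epsilon)} .
$$

The expression in parentheses lies in $[0,1]$.

We have $|F_k|\le2\kappa$ and $F_k\ge2\nu/(K\kappa)-\kappa\sqrt{u_k}$. Thus there is $a_0>0$ such that $F_k\ge\nu/(K\kappa)$ whenever $u_k\le a_0$. If $u_{\min}\le a_0$, then

$$
\sum_k\theta_k^\epsilon F_k\le2\kappa K+\frac{2\kappa\nu}{a_0}-\frac{\nu^2}{K^2\kappa(u_{\min}+\epsilon)} .
$$

Choose $a_1\in(0,a_0]$ such that this is at most $-\delta$ whenever $u_{\min},\epsilon\le a_1$. On the set $u_{\min}\ge a_1$, we have $\theta^\epsilon\to\theta$ uniformly as $\epsilon\to0$. By (9), we can fix $\epsilon$ so that

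$$
\sum_k\theta_k^\epsilon F_k\le-\delta/2 \tag{11}
$$

on the entire simplex.

*4) Convergence.* For $u$ in the simplex and $u+\Delta\ge0$,

$$
V(u+\Delta)\le V(u)+\langle\nabla V(u),\Delta\rangle+O(\|\Delta\|^2).
$$

For $\|\Delta\|_1\le1/2$ this is Taylor's theorem. Otherwise it follows because $V$ is Lipschitz. By (8) and (11),

$$
\mathbb EV(u+\Delta)\le\Big(1-\frac{\alpha\delta r}{K(1-\nu)}+O(r^{3/2})\Big)V(u).
$$

Homogeneity extends this to every $e$. Conditioning on the past and iterating proves (a) for small $r$.

*5) Divergence.* Let $j$ attain $s_K$. Put $b_k^0=\sqrt\kappa$ at $j$ nodes and $b_k^0=1/\sqrt\kappa$ at the others. Let $\bar b$ be their mean. Their standard deviation is $s_K\bar b$.

Identify the span of the nodes' first coordinates with $\mathbb R^K$. In this space, set

$$
e=\frac{\mathbf 1}{\sqrt K},\qquad f=\frac{\bar b\mathbf 1-b^0}{\|\bar b\mathbf 1-b^0\|},\qquad g=\frac{e+sf}c .
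$$

Since $f\perp e$, we have $\|g-ce\|=s$. Hence there is a symmetric orthogonal matrix $J$ with $(cI+sJ)e=g$.

Give the first coordinates the covariance $cI+sJ$. Make the other features at node $k$ independent, with variance $1/b_k^0$. The resulting $\Sigma$ belongs to $\mathcal S_\kappa$, and $b_k=b_k^0+O(1/m)$. Therefore

$$
\sum_kF_k=\frac{\bar b}c\big(ss_K-(1-2\nu)\big)+O(r).
$$

Apply Lemma 1 with $e^0=\sqrt K\,e$. The inequality $\sqrt{1+x}\ge1+x/2-x^2/2$, valid for $x\ge-1$, and (8) give

$$
\rho=\frac1K\sum_k\mathbb E\sqrt{1+K\Delta_k}\ge1+\frac{\alpha r}K\sum_kF_k-O(r^{3/2}).
$$

Under the hypothesis of (b), this exceeds one for small $r$.

Finally, the square of the $j$th expression defining $s_K$ is

$$
s^2\left[1-\Big(\frac{(\kappa+1)j-K}{K+j(\kappa-1)}\Big)^2\right].
$$

It is at most $s^2$, and choosing $j$ nearest to $K/(\kappa+1)$ gives the lower bound in (2). ∎

### C. Proof of Theorem 2

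For a gain shift, [1, Lemma 4] gives $\mathbb E[A_{[k]}^+A_{[k]}]=rI$ and $\mathbb E\|A_{[k]}^+\|_F^2=\gamma/\lambda_k$. By (6),

$$
\mathbb E\|(Pe)_{[k]}\|^2=\Big(1-\frac{(2K-1)r}{K^2}\Big)\|e_{[k]}\|^2+\frac\gamma{K^2}\sum_{j\ne k}\frac{\lambda_j}{\lambda_k}\|e_{[j]}\|^2 .
$$

The vector of expected squared block errors is thus multiplied by the entrywise positive matrix

$$
M(\lambda)=\Big(h-\frac\gamma K\Big)I+\frac\gamma KE_\lambda,\qquad (E_\lambda)_{kj}=\frac{\lambda_j}{K\lambda_k}.
$$

It has the positive eigenvector $(1/\lambda_k)_k$ with eigenvalue $h$. This proves the claim for constant sequences.

The matrix $E_\lambda$ is a rank-one projection. In a suitable orthonormal basis, $M(\lambda)$ is therefore the direct sum of $(h-\gamma/K)I_{K-2}$ and

$$
\begin{pmatrix}h&\ell_\lambda\\0&h-\gamma/K\end{pmatrix},\qquad \ell_\lambda=\frac\gamma K\sqrt{\|E_\lambda\|^2-1}.
$$

Its norm is given by (3) with $\ell_\lambda$ in place of $\ell$.

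The function $\|E_\lambda\|^2=K^{-2}\sum_{j,k}\lambda_j^2/\lambda_k^2$ is convex in $\log\lambda$, so it is maximized at a vertex of the allowed cube. With $j$ large gains it equals $1+j(K-j)(\kappa-\kappa^{-1})^2/K^2$. Hence $\max_\lambda\|M(\lambda)\|=\Lambda_{\rm gain}$, which bounds the rate of every fixed sequence.

Replacing all gains by their reciprocals transposes $M$. Alternating a maximizer with its reciprocal therefore applies the positive matrix $M^\top M$ every two tasks. By the Perron–Frobenius theorem, the rate is $\|M\|$ for every $w^*\ne0$. ∎

### D. Proof of Theorem 3

Let $D$ be the block diagonal part of $\Sigma$. We use the representation of $D$ as an average [13]. With $\Omega=\operatorname{diag}(\mathrm e^{2\pi\mathrm ik/K}I_m)_{k=1}^K$, we have $D=\frac1K\sum_{j=0}^{K-1}\Omega^j\Sigma\Omega^{-j}$. Removing the term $j=0$ shows that

$$
\Sigma'=\frac{KD-\Sigma}{K-1}\in\mathcal S_\kappa .
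$$

By (6),

$$
\bar P:=\mathbb EP=I-\frac1KD^{-1}\Sigma=\Big(I+\frac{\Sigma'^{-1}\Sigma}{K-1}\Big)^{-1},\qquad (Pe-\bar Pe)_{[k]}=-\frac1KA_{[k]}^+\varepsilon_k. \tag{12}
$$

*Part (a).* Put $x=\bar Pe$, $y=(K-1)(e-x)$ and $f=\Sigma x$. Then (12) gives $\Sigma'y=f$. Also,

$$
\sum_k\sigma_k^2=K\langle e,g\rangle-\langle D^{-1}g,g\rangle=K\langle x,g\rangle=K\langle f,e\rangle .
$$

The mean of an inverse Wishart matrix gives

$$
\mathbb E\|A_{[k]}^+\|_F^2=\frac{\operatorname{tr}\Sigma_{kk}^{-1}}{n-m-1}\le\gamma\sqrt\kappa .
$$

Therefore

$$
\mathbb E\|Pe\|^2\le\|x\|^2+\frac{\gamma\sqrt\kappa}K\langle f,e\rangle. \tag{13}
$$

Scale $e\neq0$ so that $\|f\|=1$. Since $\Sigma^{-1},\Sigma'^{-1}\in\mathcal S_\kappa$, both $x$ and $y$ lie within distance $s$ of $cf$. Let $x^\perp,y^\perp$ be their components orthogonal to $f$. Replace $x$ and $y$ by

$$
\langle x,f\rangle+\mathrm i\|x^\perp\|\in\mathbb D,\qquad \langle y,f\rangle-\mathrm i\|y^\perp\|\in\mathbb D .
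$$

The right side of (13) becomes the numerator of (4), and $|z|\le\|e\|$. Thus $\mathbb E\|Pe\|^2\le h_\kappa(\gamma)\|e\|^2$. Iterating proves (a).

*Part (b).* Identify $\mathbb C$ with $\mathbb R^2$. For $x\in\mathbb D$, the matrix

$$
R_x=\begin{pmatrix}\operatorname{Re}x&\operatorname{Im}x\\ \operatorname{Im}x&2c-\operatorname{Re}x\end{pmatrix}
$$

has eigenvalues $c\pm|x-c|$ and maps $(1,0)^\top$ to $x$. Let $x,y$ attain $h_\kappa(\gamma_\infty)$. Take $S=R_x^{-1}$, $S'=R_y^{-1}$, $\Sigma=\Sigma[S,S']$ and $e=\mathbf 1\otimes z$.

Since $(S+(K-1)S')\,y/(K-1)=Sz$, we have

$$
\bar P(\mathbf 1\otimes z)=\mathbf 1\otimes x,\qquad \sigma_k^2=K\operatorname{Re}z . \tag{14}
$$

Write $A_{[k]}^+\varepsilon_k=\sigma_k\Sigma_{kk}^{-1/2}\xi$. The vector $\xi$ is rotationally invariant, and $\|\xi\|^2$ is distributed as a ratio of independent $\chi^2_m$ and $\chi^2_{n-m+1}$ variables. Hence, in probability, $\|\xi\|^2\to\gamma_\infty$ and the first two coordinates of $\xi$ tend to zero.

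On the other coordinates, $\Sigma_{kk}^{-1}=\sqrt\kappa\,I$. It follows that

$$
\|(Pe)_{[k]}\|^2\to|x|^2+\frac{\gamma_\infty\sqrt\kappa}K\operatorname{Re}z=h_\kappa(\gamma_\infty)|z|^2
$$

in probability. Fatou's lemma and Lemma 1, with $e^0=e/|z|$, give $\liminf\Lambda\ge h_\kappa(\gamma_\infty)$. Part (a) and continuity of $h_\kappa$ give the reverse inequality.

*Part (c).* We have

$$
|z|^2-|x|^2=\frac{|y|^2}{K-1}\Big(2\operatorname{Re}\frac xy+\frac1{K-1}\Big).
$$

The disc $\mathbb D=\{y:1+|y|^2\le2c\operatorname{Re}y\}$ is invariant under inversion. With $y'=1/y$,

$$
\min_{x\in\mathbb D}2\operatorname{Re}(xy')=2c\operatorname{Re}y'-2s|y'|\ge1-s^2+(|y'|-s)^2,
$$

with equality on the boundary. If $s\ge1$, some boundary point has $|y'|=s$.

Thus $h_\kappa(0)<1$ if $s^2<K/(K-1)$, and $h_\kappa(0)>1$ if $s^2>K/(K-1)$. Since $\kappa=(c+s)^2$, the dividing value is $\kappa_K$.

Below $\kappa_K$, use (a) and continuity. Above it, use the construction of (b) with maximizers for $h_\kappa(0)$. On the vectors $\mathbf 1\otimes z$, the map $\bar P$ acts as a $2\times2$ matrix $Q$. By (14), $\|Q\|^2\ge h_\kappa(0)$, so Lemma 2 applies. ∎

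### E. Proof of Theorem 4

By (7) and (12), as $n\to\infty$ we have $P\to\bar P$ in every moment norm, uniformly over $\mathcal S_\kappa$. The same holds for the $T_c$th powers.

Let $\psi(x)=(1+x/(K-1))^{-T_c}$, so that $\bar P^{T_c}=\psi(\Sigma'^{-1}\Sigma)$. Differentiation gives

$$
\max_{x\ge0}x\psi(x)^2=\mu\psi(\mu)^2=1/\kappa_0 .
$$

*Part (a).* With $H=\Sigma^{1/2}\Sigma'^{-1/2}$,

$$
\bar P^{T_c}=\Sigma^{-1/2}\,H\psi(H^\top H)\,\Sigma'^{1/2}.
$$

Hence $\|\bar P^{T_c}\|^2\le\kappa/\kappa_0<1$. For large $n$, every task therefore contracts $\mathbb E\|e\|^2$ by a common factor below one.

*Part (b).* Take $S=cI+sJ$ and $S'=cI+sJ'$, where $J,J'$ are reflections of the plane. Put $N=S'^{-1}S=(cI-sJ')(cI+sJ)$ and $d=s^2(2-\operatorname{tr}JJ')$. Direct multiplication gives

$$
\det N=1,\qquad \operatorname{tr}N=2+d,\qquad \|N\|_F^2=2+4c^2d .
$$

Every $d\in[0,4s^2]$ is attainable. Since $\kappa>\kappa_0>1/\mu$, we may take $d=(1-\mu)^2/\mu$. The eigenvalues of $N$ are then $\mu$ and $1/\mu$.

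The off-diagonal entry in a Schur form of $N$ has square $d(4s^2-d)$, while $(\mu-1/\mu)^2=d(d+4)$. Both spectral projections therefore have norm

$$
\sqrt{1+\frac{4s^2-d}{d+4}}=\frac{2c\sqrt\mu}{1+\mu}.
$$

Bernoulli's inequality gives $\psi(\mu)\ge1/2$ and $\psi(1/\mu)\le(K-1)\mu/T_c\le2\mu^2$. For $\mu\le1/4$, this implies $\psi(1/\mu)\le\mu\psi(\mu)$. Using $2c\ge\sqrt\kappa$,

$$
\|\psi(N)\|\ge\frac{2c\sqrt\mu}{1+\mu}\big(\psi(\mu)-\psi(1/\mu)\big)\ge\sqrt{\frac\kappa{\kappa_0}}\,\frac{1-\mu}{1+\mu}>1 .
$$

For $\Sigma[S,S']$, the matrix $R=\bar P^{T_c}$ acts as $\psi(N)$ on the vectors $\mathbf 1\otimes z$. By Lemma 2, $URU^\top R$ has spectral radius above one. By continuity, the same holds with $\mathbb EP^{T_c}$ in place of $R$ for large $n$. The mean error then grows exponentially for all $w^*$ outside a proper subspace. ∎

### F. Proof of Theorem 5

Relabel the coordinates so that $i=1$ and $j=2$. Let $C_0$ be the leading $2\times2$ block of $C$, and set

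$$
S=\begin{pmatrix}c&s\\s&c\end{pmatrix},\qquad S'=\frac{KC_0-S}{K-1}.
$$

Then $\|S'-cI\|\le((K-2)s+s)/(K-1)=s$. Use $\Sigma[S,S']$, with the remaining variances taken from $C$. Every node then has local covariance $C$.

By (6), $\mathbb E[L(A_{[k]})Ae]=\operatorname{diag}(\eta_1,\dots,\eta_m)\,g_{[k]}$. On the vectors $\mathbf 1\otimes z$, the expected error map thus acts as $Q=I-BS$, where $B=\operatorname{diag}(\eta_1,\eta_2)$. We have

$$
\det(BS+SB)=(\eta_1+\eta_2)^2-c^2(\eta_1-\eta_2)^2 .
$$

Since $\chi=(c+1)/(c-1)$, the hypothesis makes this determinant negative. Some unit vector $z$ therefore has $z^\top BSz<0$. Hence $\|Q\|\ge z^\top Qz>1$, and Lemma 2 gives a divergent pair. ∎
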